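# Entropic primal–dual methods for Morozov and equality constrained problems: failure of regularization and a sharp damping threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the entropic primal–dual hybrid gradient method for linear inverse problems is not a regularization method in $L^1$, with either an equality or a Morozov constraint. For every $\varepsilon>0$ we construct an injective integral operator and a positive solution such that all iterates and all ergodic averages stay at distance at least $2-\varepsilon$ from that solution. No two probability densities are more than $2$ apart. The solution satisfies the classical source condition of maximum entropy regularization. The bound holds with exact data, simultaneously for all admissible step sizes and all Morozov radii, so no parameter choice or stopping rule helps. We then determine exactly how much damping removes the obstruction. If the dual variable is divided by $1+a_n$ in step $n$, with $(a_n)$ nonnegative and nonincreasing, the method regularizes every problem with a solution of finite entropy if and only if $\sum a_n=\infty$.

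## 1 Introduction

Many inverse problems ask for a probability density, such as an intensity profile or a mixing distribution. The unknown lies in $\Delta=\{u\in L^1(\Omega):u\ge0,\ \int u=1\}$ and is observed through

$$Ku^\dagger=f,\qquad \|f-f^\delta\|\le\delta,$$

where $K$ is a bounded linear operator from $L^1(\Omega)$ to a Hilbert space $Y$. Entropy is the standard tool for such problems. Under a source condition, maximum entropy regularization [9] and entropic Landweber-type iterations [4, 14] recover $u^\dagger$ with $L^1$ error $O(\sqrt\delta)$.

The primal–dual hybrid gradient (PDHG) method can also be run in the entropic geometry [8]. Its regularizing properties in Hilbert spaces were studied in [17], and its behavior without a saddle point in [15]. Mirciu, Benning and Resmerita [16] treat both the equality constraint $Ku=f^\delta$ and the Morozov constraint $\|Ku-f^\delta\|\le\delta$. In Section 6.2 of [16] they analyze an entropic PDHG method on $\Delta\subset L^1(\Omega)$, and they later apply it to hyperspectral unmixing. Stability is meant to come from early stopping or from the Morozov constraint.

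The primal quantity estimated there is $\langle K^*v^\dagger,\bar u^n-u^\dagger\rangle$, where $\bar u^n$ is the ergodic average and $-K^*v^\dagger$ is normal to $\Delta$ at $u^\dagger$. If $u^\dagger>0$, then $K^*v^\dagger$ is constant and this quantity is identically zero. So the basic question is left open: does the method recover $u^\dagger$?

One would expect it to. In finite dimensions, Bregman PDHG iterates converge [8, 13]. In the quadratic geometry with no constraint on $u$, the equality constrained iteration is affine and converges in norm. Moreover, the entropic iterates lie in the same exponential family as those of the entropic Landweber method.

### 1.1 Contributions

Our main result, Theorem 3.1, answers the question negatively. The error can stay arbitrarily close to the diameter of $\Delta$ at every iteration and for every choice of parameters. This happens even though the solution is unique, is bounded away from zero and infinity, and satisfies the source condition.

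Our second result, Theorem 4.1, shows that any nonincreasing, nonsummable damping of the dual variable restores convergence in $L^1$, with no source condition. The damped Morozov variant needs no early stopping. The counterexample survives every summable damping, so this threshold is exact.

The closest negative results are of two kinds. Failure of norm convergence in Hilbert spaces is known for the proximal point method [10], alternating projections [12] and Douglas–Rachford splitting [3]. Those examples use specially designed convex functions or sets, whereas here the only freedom is the linear equation. In finite games, optimistic multiplicative weights can have an arbitrarily slow last iterate [6]. There the error is measured by the duality gap, which averaging does control.

Several ideas in the proofs come from elsewhere. The Hamiltonian structure of entropic dynamics in zero-sum games is due to [11, 2]. Our exponential contact forces resemble those of the Toda lattice [20], and passing energy through a designed sequence of scales is the strategy of [19]. The Morozov term acts as dry friction in the sense of [1]. The sufficiency of nonsummable damping adapts an argument for second-order differential equations from [5].

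### 1.2 Outline

Section 2 presents the algorithm and rewrites it as a mechanical system. Section 3 constructs the counterexample, and Section 4 treats the damped method. The Appendix proves an auxiliary lemma on scalar recursions.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$ be bounded and measurable, and write $KL(u,\tilde u)=\int u\ln(u/\tilde u)$ for $u,\tilde u\in\Delta$. We use Pinsker's inequality $\|u-\tilde u\|_1^2\le2KL(u,\tilde u)$, and the fact that the sublevel sets of $KL(\cdot,\tilde u)$ in $\Delta$ are weakly compact in $L^1$. Our assumptions are as follows.

- **(A1)** $K:L^1(\Omega)\to Y$ is linear and bounded, and $u^0\in\Delta$ is positive almost everywhere.
- **(A2)** The equation $Ku=f$ has a solution in $\Delta$ with $KL(u,u^0)<\infty$. The unique solution minimizing $KL(\cdot,u^0)$ is denoted by $u^\dagger$.
- **(A3)** The step sizes $\tau,\sigma>0$ satisfy $\tau\sigma\|K\|^2<1$.

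The counterexample will also satisfy the source condition

- **(A4)** $\ln(u^\dagger/u^0)=K^*\omega+\text{const}$ for some $\omega\in Y$.

> **Algorithm 1: Entropic PDHG with optional dual damping**
>
> **Input:** $u^0$, $v^0=0$, step sizes $\tau,\sigma$, data $f^\delta$, radius $r\ge0$, damping $a_n\ge0$.
>
> **For** $n=0,1,2,\dots$
>
> 1. $u^{n+1}=u^ne^{-\tau K^*v^n}\big/\int u^ne^{-\tau K^*v^n}$
> 2. $z^n=v^n+\sigma\big(K(2u^{n+1}-u^n)-f^\delta\big)$
> 3. $v^{n+1}=(1+a_n)^{-1}\max\{1-\sigma r/\|z^n\|,0\}\,z^n$, with $v^{n+1}=0$ if $z^n=0$

For $a_n\equiv0$ this is the method of [16]. The choice $r=0$ gives the equality constraint and $r=\delta$ the Morozov constraint. We put $\bar u^n=\frac1n\sum_{k=1}^nu^k$. We say that the method *regularizes* a problem if, for some stopping rule $n(\delta,f^\delta)$, the $L^1$ error tends to zero as $\delta\to0$, uniformly over $\|f^\delta-f\|\le\delta$.

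For $\lambda\in Y$, let $u_\lambda=u^0e^{K^*\lambda}/\int u^0e^{K^*\lambda}$ and

$$\Phi(\lambda)=KL(u^\dagger,u_\lambda)=KL(u^\dagger,u^0)-\langle\lambda,f\rangle+\ln\int u^0e^{K^*\lambda}.\tag{2.1}$$

Then $\nabla\Phi(\lambda)=Ku_\lambda-f$, and the second derivative of $\Phi$ in a direction $\mu$ is the variance of $K^*\mu$ under $u_\lambda$. Thus $\Phi\ge0$ is convex. Its gradient is $L$-Lipschitz whenever $\inf_{c\in\mathbb R}\|K^*\mu-c\|_\infty^2\le L\|\mu\|^2$ for all $\mu$. By (A3) we may fix such an $L>0$ with $\tau\sigma L<1$.

Set $h=\sqrt{\tau\sigma}$, $w^n=-\sqrt{\tau/\sigma}\,v^n$, $g^n=Ku^n-f$ and $\lambda^0=0$. Algorithm 1 becomes $u^n=u_{\lambda^n}$ with

$$\lambda^{n+1}=\lambda^n+hw^n,\qquad w^{n+1}=\theta_n\tilde w^n,\qquad \tilde w^n=w^n-h(2g^{n+1}-g^n+f-f^\delta),\tag{2.2}$$

where $\theta_n\in[0,1]$. This describes a particle with position $\lambda$ and velocity $w$ in the potential $\Phi$. The braking impulse $d^n=\tilde w^n-w^{n+1}$ satisfies

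$$d^n=\Big(a_n+\frac{hr}{\|w^{n+1}\|}\Big)w^{n+1}\ \text{ if }w^{n+1}\ne0,\qquad \|d^n\|\le hr\ \text{ otherwise.}\tag{2.3}$$

The next lemma is the usual PDHG descent inequality [8] in these variables.

**Lemma 2.1.** *The energy $E_n=\Phi(\lambda^n)+\frac12\|w^n\|^2+h\langle w^n,g^n\rangle$ satisfies*

$$E_n\ge(1-h\sqrt L)\big(\Phi(\lambda^n)+\tfrac12\|w^n\|^2\big),$$

$$E_{n+1}+h\big(r-\|f-f^\delta\|\big)\|w^{n+1}\|+a_n\|w^{n+1}\|^2\le E_n.$$

*Proof.* The first inequality follows from $\|g^n\|^2\le2L\Phi(\lambda^n)$. For the second, write $w'=w^{n+1}-w^n$ and $g'=g^{n+1}-g^n$. We have

$$\Phi(\lambda^{n+1})-\Phi(\lambda^n)\le h\langle g^{n+1},w^n\rangle-\tfrac1{2L}\|g'\|^2,\qquad \tfrac12\|w^{n+1}\|^2-\tfrac12\|w^n\|^2=\langle w^{n+1},w'\rangle-\tfrac12\|w'\|^2.$$

Inserting (2.2) gives

$$E_{n+1}-E_n\le-\tfrac12\|w'\|^2-h\langle w',g'\rangle-\tfrac1{2L}\|g'\|^2-\langle d^n+h(f-f^\delta),w^{n+1}\rangle.$$

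The first three terms have a nonpositive sum because $h^2L<1$. Now apply (2.3). ∎

We also need an estimate for a particle that rebounds in one dimension. It is proved in the Appendix.

**Lemma 2.2.** *Let either $U(s)=\ln\cosh s$ and $\Lambda=1/100$, or $U(s)=\alpha\ln(1+e^s)$ with $\alpha\in[2,3]$ and $\Lambda>0$. Let $0<\kappa\le1/10$ and*

$$s_{k+1}=s_k+\kappa c_k,\qquad c_{k+1}=c_k-\kappa U'(s_k)+e_k\qquad(0\le k<n),$$

*with $|c_k|\le6$ for $k\le n$. Put $H_k=\frac12c_k^2+U(s_k)$ and $\mathcal E=n\kappa^2+\sum_{k<n}|e_k|$. There are absolute constants $C,\mathcal E_0>0$ such that:*

1. *$|H_k-H_0|\le C\mathcal E$ for $k\le n$.*
2. *If $\mathcal E\le\mathcal E_0$, $H_0\in[\frac13,1]$ and $s_k\ge-\Lambda$ for $k<n$, then $n\kappa\le50(5+\Lambda)$. In this case, $U'(s_k)\ge\frac1{10}$ whenever $k<n$ and $|c_k|\le\frac12$.*

## 3 Failure of regularization for the entropic PDHG algorithm

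**Theorem 3.1.** *Let $0<\varepsilon\le1$ and $\sum a_n<\infty$, for instance $a_n\equiv0$. Let $u^0\equiv1$ on $\Omega=(0,1)$. There exist*

- *an injective compact integral operator $K:L^1(0,1)\to L^2(0,1)$, which maps densities to densities and whose kernel has values in $[\frac12,\frac32]$, and*
- *a positive step function $u^\dagger\in\Delta$ satisfying (A4),*

*with the following property. If Algorithm 1 is run with $f^\delta=f=Ku^\dagger$, any step sizes satisfying (A3), and any $r\ge0$, then*

$$\|u^n-u^\dagger\|_1\ge2-\varepsilon\quad\text{and}\quad\|\bar u^n-u^\dagger\|_1\ge2-\varepsilon\qquad\text{for all }n\ge1.$$

*For $r=0$, the sequence $(u^n)$ does not even converge weakly in $L^1$.*

Exact data are admissible at every noise level. Hence no choice of $\tau,\sigma,r,n$ as functions of $(\delta,f^\delta)$ regularizes this problem.

The construction resembles Newton's cradle. The coordinates $x_j$ of the particle behave like balls on increasingly weak springs. Ball $j$ swings out, returns, and passes its velocity to ball $j+2$ in a collision. An auxiliary coordinate $y_j$ then moves their contact out of the way, so the energy does not flow back. The successive losses are summable. The even and odd balls form two interleaved chains, and at every time some spring is stretched. A stretched spring makes $u^n$ almost singular to $u^\dagger$.

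### 3.1 The operator and the solution

In this section, $C$ and the constants in $O(\cdot)$ are absolute. We choose the parameters in the following order. First, $\beta\le1/10$ is a sufficiently small positive absolute constant. Then we set

$$\varepsilon'=\frac\varepsilon8,\qquad\rho^{1/2}=\max\Big\{\frac{600}{\varepsilon'},\frac{64}{\beta^2}\Big\},\qquad\vartheta=\tanh\frac{\varepsilon'}{4\rho^{3/2}},\qquad m=\Big\lceil\frac8{\varepsilon'\vartheta^2}\Big\rceil.$$

Finally, $N_0$ is sufficiently large in terms of these numbers and of $(a_n)$. We use this freely when comparing powers of

$$N_j=\rho^jN_0.$$

No parameter depends on $\tau$, $\sigma$ or $r$. We write $\eta_j=N_j^{-1/10}$ and $\ell(s)=e^s/(1+e^s)$.

Let $\mathbb P$ be the joint law of independent random variables arranged in levels $j\ge1$. Level $j$ consists of

- $m$ fair signs, with average $A_j$;
- $m$ Bernoulli variables with success probability $\ell(-2N_j^{1/10})$, with average $B_j$;
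- $m$ Bernoulli variables with success probability $\ell(-N_j^{1/5})$, with average $S_j$.

Let $\mathcal F_j$ be the partition into $8^{mj}$ atoms generated by the first $j$ levels. Define

$$\phi_j^x=\frac{A_j}{N_j}-\frac{B_j+S_j}{N_j^{1/2}}-\frac{B_{j-2}}{N_{j-2}^{1/2}},\qquad\phi_j^y=-\frac{\eta_jB_j}{N_j^{1/2}},\qquad\phi_{j,D}=8^{-mj}N_j^{-20}\mathbf 1_D\quad(D\in\mathcal F_j).$$

Here and below, terms with index $j-2\le0$ are omitted. Enumerate all these functions as $(\phi_i)_{i\ge1}$. Then

$$\sum_i\|\phi_i\|_\infty\le CN_1^{-1/2}\le\frac1{10m}.\tag{3.1}$$

For $\xi\in\ell^2$, let $x_j$ and $y_j$ be the entries of $\xi$ belonging to $\phi_j^x$ and $\phi_j^y$, and put

$$q_j=x_j+x_{j+2}+\eta_jy_j.$$

Let $\mathbb P_\xi$ be the probability measure proportional to $\exp(m\sum_i\xi_i\phi_i)\,\mathbb P$. Define $\xi^0$ by $x_1=bN_1$, $x_2=bN_2$ and all other entries zero, where $b>1$ solves $\ln\cosh b=\frac12$.

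The measure $\mathbb P_{\xi^0}$ is a product law that differs from $\mathbb P$ only on levels 1 and 2. Subdivide $(0,1)$ successively into intervals whose lengths are the $\mathbb P_{\xi^0}$-probabilities of the atoms of $\mathcal F_j$. The random variables become step functions, $\mathbb P_{\xi^0}$ becomes Lebesgue measure, and the mesh tends to zero. Let $u^\dagger$ be the density of $\mathbb P$, which is a positive step function. With $e_i=\sqrt2\cos(\pi i\,\cdot)$, define

$$Ku=\int u+\sqrt m\sum_i\Big(\int\phi_iu\Big)e_i.$$

By (3.1), $K$ is compact, its kernel has values in $[\frac12,\frac32]$, and we may take $L=\frac14$. It maps densities to densities, so $\|K\|\ge1$, and (A3) gives $h<1$. If $Ku=0$, then $u$ has zero integral over every atom of every $\mathcal F_j$, so $u=0$. Finally, (A4) holds with $\omega=-\sqrt m\sum_i\xi_i^0e_i$.

**Lemma 3.2.** *Suppose $\|\xi-\xi^0\|\le N_j^3$. Up to a density factor in $[1-N_j^{-16},1+N_j^{-16}]$, the law of level $j$ under $\mathbb P_\xi$ is the product law whose three groups of variables have means*

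$$\tanh(x_j/N_j),\qquad\ell\big(-N_j^{-1/2}(q_j+2N_j^{3/5})\big),\qquad\ell\big(-N_j^{-1/2}(x_j+N_j^{7/10})\big).$$

*Proof.* The functions $\phi_{l,D}$ with $l\ge j$ contribute at most $m\sum_{l\ge j}8^{-ml}N_l^{-20}N_j^3\le N_j^{-17}$ in absolute value to the exponent defining $\mathbb P_\xi$. Once they are removed, the exponent is

$$m\big(N_j^{-1}x_jA_j-N_j^{-1/2}q_jB_j-N_j^{-1/2}x_jS_j\big)$$

plus a function of the other levels. This gives the stated product law. ∎

### 3.2 The equations of motion

Put $t_n=nh$, $r'=r/\sqrt m$, and

$$\xi_i^n=\xi_i^0+m^{-1/2}\langle\lambda^n,e_i\rangle,\qquad\dot\xi_i^n=m^{-1/2}\langle w^n,e_i\rangle.$$

Dots always denote these discrete velocities. Then $u^n$ is the density of $\mathbb P_{\xi^n}$. Each $w^n$ has mean zero, so $\|w^n\|=\sqrt m\|\dot\xi^n\|$. Recursion (2.2) reads

$$\xi^{n+1}=\xi^n+h\dot\xi^n,\qquad\dot\xi^{n+1}=\theta_n(\dot\xi^n+hG^n),\qquad G_i^n=-\int\phi_i\,(2u^{n+1}-u^n-u^\dagger).\tag{3.2}$$

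Let $c^n$ be a fixed linear combination of velocities and $\Gamma^n$ the same combination of the forces $G_i^n$. Since $\theta_n\in[0,1]$,

$$|c^{n+1}|\le|c^n|+h|\Gamma^n|,\qquad\min\{c^{n+1},0\}\ge\min\{c^n,0\}+h\min\{\Gamma^n,0\}.\tag{3.3}$$

The signs contribute $2m\ln\cosh b=m$ to $E_0=KL(u^\dagger,u^0)$. Each Bernoulli variable of level $j\le2$ contributes at most $bN_j^{1/2}$ times its success probability. Hence $E_0\le2m$, and Lemma 2.1 gives

$$\|\dot\xi^n\|\le3,\qquad KL(u^\dagger,u^n)\le4m,\qquad r'\sum_nh\|\dot\xi^n\|\le2.\tag{3.4}$$

Let $\beta_n=\|\dot\xi^{n+1}-\dot\xi^n-hG^n\|$. By (2.3), $\beta_n\le hr'+a_n\|\dot\xi^{n+1}\|$. By (3.1) and (3.4), $\|\dot\xi^{n+1}\|\le\min\{3,C(n+1)N_1^{-1/2}\}$. Dominated convergence therefore gives $\sum a_n\|\dot\xi^{n+1}\|\le\beta/2$ for large $N_0$. Consequently,

$$\sum_{n:\,t_{n+1}\le T}\beta_n\le\beta,\qquad\text{where }T=\frac\beta{2r'}\in(0,\infty].\tag{3.5}$$

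Define the *spring*, *contact* and *floor* forces by

$$F_j=\frac{\tanh(x_j/N_j)}{N_j},\qquad W_j=\frac{\ell(-N_j^{-1/2}(q_j+2N_j^{3/5}))}{N_j^{1/2}},\qquad Z_j=\frac{\ell(-N_j^{-1/2}(x_j+N_j^{7/10}))}{N_j^{1/2}}.$$

A hat denotes extrapolation, as in $\hat W_j^n=2W_j^{n+1}-W_j^n$. Since $|\dot x_j|\le3$, $|\dot q_j|\le6$ and $|(\ln\ell)'|\le1$, we have at every step

$$\hat F_j=F_j+O(N_j^{-2}),\quad\hat W_j=W_j+O(N_j^{-1}),\quad0\le\hat W_j\le2W_j,\quad0\le\hat Z_j\le2Z_j.\tag{3.6}$$

We call contact $j$ *open* if $q_j\ge-N_j^{3/5}$. Then

$$\hat W_j\le N_{j+2}^{-10}\ \text{ if contact }j\text{ is open},\qquad\hat Z_j\le N_j^{-10}\ \text{ if }x_j\ge-\tfrac12N_j^{7/10}.\tag{3.7}$$

**Lemma 3.3.** *For all $n$,*

$$G_{x_j}^n\ge-2N_j^{-1},\qquad G_{y_j}^n\ge-N_j^{-10}.\tag{3.8}$$

*For $t_n\le N_j^2$, we also have at step $n$*

$$G_{x_j}=-\hat F_j+\hat W_j+\hat W_{j-2}+\hat Z_j+O(N_j^{-10}),\qquad G_{y_j}=\eta_j\hat W_j+O(N_j^{-10}),\tag{3.9}$$

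$$x_j\ge-2N_j^{7/10}.\tag{3.10}$$

*Proof.* By (3.1) and (3.4), $u^{n+1}\ge e^{-0.6}u^n\ge u^n/2$, so $2u^{n+1}-u^n\in\Delta$. We have $\phi_j^x\le N_j^{-1}$ and $\phi_j^y\le0$, and the $\mathbb P$-means of both functions lie in $[-N_j^{-10},0]$. This proves (3.8).

If $t_n\le N_j^2$, then $\xi^n$ and $\xi^{n+1}$ are within distance $3(N_j^2+1)$ of $\xi^0$. Lemma 3.2 therefore applies to levels $j$ and $j-2$, and gives (3.9).

For (3.10), note that $\mathbb P(S_j=0)\ge\frac12$. Let $p$ be the probability of this event under $u^n$. The data processing inequality gives $4m\ge\frac12\ln(1/p)-\ln2$, so $p\ge e^{-10m}$. Lemma 3.2 gives $p\le2\exp\big(mN_j^{-1/2}(x_j+N_j^{7/10})\big)$. Hence $x_j\ge-N_j^{7/10}-11N_j^{1/2}$. ∎

The next lemma says that a ball stays essentially at rest until it is struck.

**Lemma 3.4.** *Let $t_n\le N_{j+2}/3$.*

1. *If contact $j$ is open at all steps $k<n$, then $|x_{j+2}^n|,|y_j^n|,|\dot x_{j+2}^n|,|\dot y_j^n|\le N_j^{-2}$.*
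2. *If $x_j^k\ge-1$ for all $k\le n$, then contact $j$ is open at all steps $k\le n$.*

*Proof.* We show by induction on $k\le n$, simultaneously for all $l\in\{j,j+2,\dots\}$, that

$$|\dot x_{l+2}^k|\le t_kN_{l+2}^{-8},\qquad|\dot y_l^k|\le t_kN_l^{-8}.$$

Suppose this holds up to step $k<n$. Then $|x_{l+2}|\le N_{l+2}^{-6}/9$ and $|y_l|\le N_l^{-4}$ up to step $k+1$. In particular, all the contacts $l$ are open at step $k$. By (3.7) and (3.9),

$$|G_{x_{l+2}}^k|\le\tfrac13N_{l+2}^{-8}+O(N_{l+2}^{-10}),\qquad|G_{y_l}^k|=O(N_l^{-10}).$$

So (3.3) closes the induction, and part 1 follows. Part 2 follows from part 1 by induction on $k$, because then $q_j^k\ge-1-2N_j^{-2}$. ∎

### 3.3 Transfer of the energy

For $j\ge3$, we say that ball $j$ is *launched* at step $n_j$ with speed $V_j=\dot x_j^{n_j}$ if

- $t_{n_j}\le300N_{j-2}$;
- $x_j^n\ge-1$ for all $n\le n_j$, and $x_j^{n_j}\le N_j^{2/3}$;
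- $|V_j-1|\le0.1$, $\dot x_{j-2}^{n_j}\ge-0.1$, and contact $j-2$ is open at step $n_j$.

For $j=1,2$ we set $n_j=0$ and $V_j=1$. By (3.5) and (3.8), a launched ball $j\ge3$ rises steadily:

$$\dot x_j^n\ge0.6,\qquad x_j^n\ge-1+0.6(t_n-t_{n_j})\qquad\text{for }t_{n_j}\le t_n\le\min\{T,\ t_{n_j}+N_j/10\}.\tag{3.11}$$

**Proposition 3.5.** *If $j\ge1$ and $300N_j\le T$, then ball $j+2$ is launched.*

*Proof.* We use induction on $j$, proving (3.13) below along the way. For $j\ge3$ we may thus assume that ball $j$ has been launched. Write $N=N_j$ and

$$\gamma_n=N^{-1/10}+\sum_{n_j\le k<n}\beta_k.$$

We only consider steps with $t_n\le300N$. For these, $\gamma_n\le2\beta$.

**Step 1: For $j\ge3$, contact $j-2$ is open from step $n_j$ on.**

Write $N'=N_{j-2}$ and $\eta=\eta_{j-2}$, and note that $300N\le N'^2$. By (3.3) and (3.8), $\dot y_{j-2}\ge-N'^{-8}$. So $y_{j-2}$ never falls by more than $1$.

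For $t_n-t_{n_j}\le N'/10$, the same two inequalities give $\dot x_{j-2}^n\ge-0.3$. With (3.11) this yields $\dot q_{j-2}^n>0$, and the contact remains open.

For $N'/10<t_n-t_{n_j}\le N/10$, estimates (3.10) and (3.11) give

$$q_{j-2}^n\ge-2N'^{7/10}+0.06N'-2>0.$$

Let $n^*$ be the last step of this second range. Up to $n^*$ we have $x_j\ge-1$, so contact $j$ is open by Lemma 3.4. In the following combination, the force $\hat W_{j-2}$ cancels:

$$G_{y_{j-2}}-\eta G_{x_j}=\eta\hat F_j+O(N'^{-10})\ge-CN^{-2}.$$

Since $t_{n^*}\le N$, (3.3) gives $y_{j-2}^{n^*}\ge\eta x_j^{n^*}-C\ge\eta N'-C$. For all later steps, (3.10) now implies

$$q_{j-2}^n\ge N'^{4/5}-C-4N^{7/10}>0.$$

**Step 2: Ball $j$ returns with almost unchanged speed.**

Let $k_j>n_j$ be the first step at which contact $j$ is not open, with $k_j=\infty$ if there is none. Up to $k_j$, Lemma 3.4 gives $q_j=x_j+O(N^{-2})$. Hence $x_j^n\ge-2N^{3/5}$ for $n_j\le n<k_j$. For these steps, Step 1 and (3.6), (3.7), (3.9) give $G_{x_j}=-F_j+O(N^{-2})$.

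Apply Lemma 2.2 from step $n_j$, with

$$U=\ln\cosh,\qquad s=x_j/N,\qquad c=\dot x_j,\qquad\kappa=h/N.$$

The error in step $n$ is at most $\beta_n+ChN^{-2}$. The initial energy is $\frac12V_j^2+O(N^{-2/3})$, also for $j=1,2$. It follows that $k_j$ is finite and $t_{k_j}-t_{n_j}\le251N$.

Since $|x_j^{k_j}|\le2N^{3/5}$, the energy estimate gives $|\dot x_j^{k_j}|=V_j+O(\gamma_{k_j})$. Also $\dot q_j^{k_j-1}<0$, which implies $\dot x_j^{k_j}\le C\gamma_{k_j}$. Therefore

$$\dot x_j^{k_j}=-V_j+O(\gamma_{k_j}).\tag{3.12}$$

**Step 3: The collision passes this speed to ball $j+2$.**

Consider the steps with $0\le t_n-t_{k_j}\le60N^{3/5}$. By (3.4), $|x_j|,|x_{j+2}|\le200N^{3/5}$. So both floor forces are negligible by (3.7), and both spring forces are $O(N^{-7/5})$. In particular $G_{x_{j+2}}\ge-CN^{-7/5}$, and (3.3) gives $x_{j+2}\ge-1$. Contact $j+2$ is therefore open by Lemma 3.4, and contact $j-2$ is open by Step 1. We obtain

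$$G_{x_j}=W_j+O(N^{-1}),\qquad G_{x_{j+2}}=W_j+O(N^{-1}),\qquad G_{y_j}=\eta_jW_j+O(N^{-1}).$$

Apply Lemma 2.2 from step $k_j$, with

$$U(s)=(2+\eta_j^2)\ln(1+e^s),\quad s=-\frac{q_j+2N^{3/5}}{N^{1/2}},\quad c=-\dot q_j,\quad\kappa=\frac h{N^{1/2}},\quad\Lambda=N^{1/10}.$$

Contact $j$ is open exactly when $s\le-\Lambda$. The error in step $n$ is at most $2\beta_n+Ch/N$. At step $k_j$ we have $s\le1-\Lambda$, so by (3.12) the initial energy is $\frac12V_j^2+O(\gamma_{k_j})$. Hence the contact reopens at a first step $n_{j+2}$, within time $51N^{3/5}$.

Write $\gamma=\gamma_{n_{j+2}}$. At step $n_{j+2}$ the energy estimate gives $|\dot q_j|=V_j+O(\gamma)$. The sign is positive, because $\dot q_j>0$ one step earlier and a single step changes $\dot q_j$ by $O(\gamma)$. Since $|\eta_j\dot y_j|\le3\gamma$, we get $\dot x_j+\dot x_{j+2}=V_j+O(\gamma)$.

The force on $\dot x_{j+2}-\dot x_j$ is $O(N^{-1})$ during the collision. So (3.12) also gives $\dot x_{j+2}-\dot x_j=V_j+O(\gamma)$. With $V_{j+2}=\dot x_{j+2}^{n_{j+2}}$, we conclude that

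$$|V_{j+2}-V_j|+|\dot x_j^{n_{j+2}}|\le C\Big(N_j^{-1/10}+\sum_{n_j\le k<n_{j+2}}\beta_k\Big).\tag{3.13}$$

**Step 4: The losses are summable.**

Add (3.13) over $j$ and the smaller indices of the same parity. The ranges of $k$ are disjoint, so (3.5) gives

$$|V_{j+2}-1|+|\dot x_j^{n_{j+2}}|\le C(N_1^{-1/10}+\beta)\le0.1.$$

Moreover, $t_{n_{j+2}}\le N+251N+51N^{3/5}\le300N$. The required bounds on $x_{j+2}$ follow from Lemma 3.4 before step $k_j$ and from Step 3 afterwards. ∎

For $r>0$ the Morozov term can stop the transfer after time $T$. However, it also prevents a weak spring from relaxing.

**Lemma 3.6.** *Let $r>0$ and $\dot x_j^k\ge0$. Then $x_j^n\ge x_j^k-16T^2/(\beta^2N_j)$ for all $n\ge k$.*

*Proof.* Put $\nu_n=\max\{-\dot x_j^n,0\}$ and $R=\sum_{n>k}h\nu_n$, which is finite by (3.4). If $\nu_{n+1}>0$, then (2.3) and (3.8) give

$$\nu_{n+1}\Big(1+\frac{hr'}{\|\dot\xi^{n+1}\|}\Big)\le\nu_n+\frac{2h}{N_j}.$$

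Hence, for every $n$ and with the convention $0/0=0$,

$$\frac{hr'\nu_{n+1}^2}{\|\dot\xi^{n+1}\|}\le\frac{\nu_n^2-\nu_{n+1}^2}2+\frac{2h\nu_{n+1}}{N_j}.$$

Sum over $n\ge k$ and use $\nu_k=0$. The Cauchy–Schwarz inequality and (3.4) yield

$$R^2\le\sum_{n>k}\frac{h\nu_n^2}{\|\dot\xi^n\|}\cdot\sum_{n>k}h\|\dot\xi^n\|\le\frac{2R}{N_jr'}\cdot\frac2{r'}.$$

Thus $R\le4/(N_jr'^2)=16T^2/(\beta^2N_j)$. ∎

### 3.4 Proof of Theorem 3.1

Fix $n\ge1$ and put $t=\min\{t_n,T\}$. Let $j\ge2$ be minimal with $t\le\rho^{-1/2}N_j$. By (3.4),

$$\|\xi^k-\xi^0\|\le4t/\beta\le N_j/2\qquad(k\le n).\tag{3.14}$$

**Step 1: One spring is stretched at almost all steps up to $n$.** We claim that

$$\tanh(x_j^k/N_j)\ge\vartheta\qquad\text{for }\varepsilon'n\le k\le n.\tag{3.15}$$

For $j=2$ this follows from (3.14) and $x_2^0>N_2$.

For $j\ge3$, minimality gives $t>\rho^{-3/2}N_j=\rho^{1/2}N_{j-2}$. Hence $300N_{j-2}\le\varepsilon't/2$, and by Proposition 3.5 ball $j$ is launched by time $\varepsilon't/2$. If $\varepsilon't\le t_k\le t$, then (3.11) gives

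$$x_j^k\ge0.3\varepsilon't-1\ge\varepsilon't/4.$$

If $t_k>t$, then $t=T$. At the last step not later than $T$, (3.11) gives $x_j\ge T/2$ and $\dot x_j>0$. Lemma 3.6 and $T/N_j\le\beta^2/64$ then give $x_j^k\ge T/4$. In both cases $x_j^k/N_j\ge\varepsilon'\rho^{-3/2}/4$, which proves (3.15).

**Step 2: The $L^1$ error.** Let $D=\{A_j\ge\vartheta/2\}$. By (3.14), Lemma 3.2 applies to level $j$ at all steps $k\le n$. For the steps in (3.15), Chebyshev's inequality gives

$$\int_Du^\dagger\le\frac4{m\vartheta^2}\le\varepsilon',\qquad\int_{\Omega\setminus D}u^k\le\frac8{m\vartheta^2}\le\varepsilon'.$$

So both $u^n$ and $\bar u^n$ give mass at least $1-2\varepsilon'$ to $D$. Their distance from $u^\dagger$ is at least $2(1-3\varepsilon')\ge2-\varepsilon$.

**Step 3: Failure of weak convergence.** Let $r=0$, so that $T=\infty$ and every collision takes place. In collision $j$, the velocity $c=-\dot q_j$ changes sign by small increments, so $|c|\le\frac12$ at some step. There Lemma 2.2 gives $\ell(s)\ge1/30$. By Lemma 3.2, the corresponding iterate gives mass at least $1/60$ to $\{B_j>0\}$. The Lebesgue measure of these sets tends to zero. Hence $(u^n)$ is not uniformly integrable, and by the Dunford–Pettis theorem it does not converge weakly. ∎

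**Remark 1.** Dropping the functions $\phi_j^x,\phi_j^y,\phi_{j,D}$ with $j>J\ge2$ gives a finite-dimensional problem on $\mathcal F_J$, with the same $u^\dagger$ and $\omega$. As $J\to\infty$, the operators converge to $K$ in norm, so each fixed iterate converges too. Thus, even under (A4), the discrete method has no $L^1$ convergence rate that is independent of the discretization.

**Remark 2.** The same example defeats the entropic mirror-prox method [18] for the equality constraint. In our variables that method reads

$$\lambda^{n+1/2}=\lambda^n+hw^n,\quad w^{n+1/2}=w^n-hg^n,\quad\lambda^{n+1}=\lambda^n+hw^{n+1/2},\quad w^{n+1}=w^n-hg^{n+1/2}.$$

By smoothness and convexity, $\Phi(\lambda^n)+\frac12\|w^n\|^2$ changes in one step by at most $\frac12(h^2L-1)\big(h^2\|g^n\|^2+L^{-1}\|g^{n+1/2}-g^n\|^2\big)\le0$. This gives (3.4). Take $w^{n+1/2}$ as the velocity and prepend one step at rest. Then (3.2) holds with $\theta_n=1$ and with $u^{n+1/2}+u^{n+1}-u^n$ in place of $2u^{n+1}-u^n$. With the hats redefined accordingly, (3.6)–(3.10) and the subsequent arguments are unchanged.

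## 4 The damped entropic PDHG algorithm with noisy data

**Theorem 4.1.** *Assume (A1)–(A3), and let $(a_n)$ be nonincreasing with $\sum a_n=\infty$. Then $KL(u^\dagger,u^n)\to0$, and hence $\|u^n-u^\dagger\|_1\to0$, in each of the following situations:*

1. *$f^\delta=f$, $r=0$ and $n\to\infty$;*
2. *$r=0$, $n\to\infty$ and $n\delta\to0$;*
3. *$r=\delta$, $n\to\infty$ and $\delta\to0$, with no relation between $n$ and $\delta$.*

*In the last two cases, the convergence is uniform over $\|f^\delta-f\|\le\delta$.*

*Proof.* Constants may now depend on the problem and on the parameters.

**Step 1: $\inf\Phi=0$.** The function $y\mapsto\inf\{KL(u,u^0):u\in\Delta,\ Ku=y\}$ is proper and convex. Its sublevel sets are weakly compact, so it is lower semicontinuous. Its conjugate is $\lambda\mapsto\ln\int u^0e^{K^*\lambda}$. The Fenchel–Moreau theorem at $y=f$, together with (2.1), gives the claim.

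**Step 2: Exact data.** By Lemma 2.1, $E_n$ decreases to some $E_\infty\ge0$. The sequences $(w^n)$ and $(g^n)$ are bounded, and

$$\sum_{k\ge1}a_{k-1}\|w^k\|^2\le E_0.\tag{4.1}$$

Put $p^k=w^k+hg^k$, so that $p^k-p^{k-1}=-hg^k-a_{k-1}w^k$. For $z\in Y$ and $M_k=\langle\lambda^{k+1}-z,p^k\rangle$, we obtain

$$M_k-M_{k-1}=h\langle w^k,p^k\rangle-h\langle\lambda^k-z,g^k\rangle-a_{k-1}\langle\lambda^k-z,w^k\rangle.\tag{4.2}$$

Suppose $E_\infty>0$, and choose $z$ with $\Phi(z)\le E_\infty/2$. By convexity,

$$\langle\lambda^k-z,g^k\rangle\ge\Phi(\lambda^k)-\Phi(z)\ge E_\infty/2-C\|w^k\|.$$

With $D_k=\frac12\|\lambda^k-z\|^2$, we have $h\langle\lambda^k-z,w^k\rangle=D_{k+1}-D_k-\frac{h^2}2\|w^k\|^2$. Since $(a_n)$ is nonincreasing, $\sum_{k=1}^na_{k-1}(D_{k+1}-D_k)\ge-a_0D_1$. Also $|M_n|\le C(1+\sum_{k\le n}\|w^k\|)$. Summing (4.2) and using (4.1) therefore gives

$$\frac{hE_\infty}2\,n\le C\Big(1+\sum_{k=1}^n\|w^k\|\Big).$$

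By Young's inequality, there is $c>0$ with $\sum_{k=1}^n(\|w^k\|^2-c)\ge-C$ for all $n$. Summation by parts yields

$$\sum_{k=1}^na_{k-1}(\|w^k\|^2-c)\ge-Ca_0.$$

Since $\sum a_n=\infty$, this contradicts (4.1). Thus $E_n\to0$, and part 1 follows from Lemma 2.1.

**Step 3: Noisy data.** Denote the energy of the noisy iteration by $E_n^\delta$. For fixed $k$, the first $k$ steps depend continuously on $(f^\delta,r)$. Hence $E_k^\delta\to E_k$ as $\delta\to0$, uniformly over the data.

If $r=\delta$, Lemma 2.1 gives $E_n^\delta\le E_k^\delta$ for $n\ge k$. If $r=0$, it gives $E_{n+1}^\delta\le E_n^\delta+C\delta(E_{n+1}^\delta)^{1/2}$, and hence

$$(E_n^\delta)^{1/2}\le(E_k^\delta)^{1/2}+Cn\delta\qquad(n\ge k).$$

In both cases, the upper limit of $E_n^\delta$ is at most $E_k$. Now let $k\to\infty$. ∎

Theorems 3.1 and 4.1 together give the exact threshold.

**Corollary 4.2.** *Let $(a_n)$ be nonnegative and nonincreasing, and let $r=0$ or $r=\delta$. Algorithm 1 regularizes every problem satisfying (A1)–(A3) if and only if $\sum a_n=\infty$. The same equivalence holds for the smaller class of problems with injective compact $K$ satisfying (A4).*

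**Remark 3.** For $a_n>0$, the dual update is the PDHG step for the data fidelity $y\mapsto\frac\sigma{2a_n}(\|y-f^\delta\|-r)_+^2$. So $a_n$ is a diagonal parameter, similar in spirit to that of [7], and the hard constraint must be approached slowly enough. For example, $a_n=1/((n+2)\ln(n+2))$ works, while $a_n=1/((n+2)\ln^2(n+2))$ does not.

Finally, we record what remains true without damping.

**Proposition 4.3.** *Assume (A1)–(A3), and let $a_n\equiv0$, $r=0$ and $f^\delta=f$. Then $\|K\bar u^n-f\|=O(1/n)$. If $K$ is injective, then $\bar u^n$ converges weakly in $L^1$ to $u^\dagger$.*

*Proof.* The first claim follows from $nh(K\bar u^n-f)=p^0-p^n$. Summing (4.2) with $z=0$ gives $\sum_{k=1}^n\langle\lambda^k,g^k\rangle\le Cn$. By (2.1),

$$KL(u^k,u^0)+\Phi(\lambda^k)=KL(u^\dagger,u^0)+\langle\lambda^k,g^k\rangle.$$

By convexity, $KL(\bar u^n,u^0)$ is therefore bounded. So $(\bar u^n)$ is relatively weakly compact, and each weak cluster point solves $Ku=f$. ∎

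In the example of Theorem 3.1, the averages thus fit the data at the usual rate and converge weakly, while their norm error remains almost maximal.

## Conclusions

Neither early stopping nor a Morozov constraint makes the entropic PDHG iteration a regularization method in $L^1$. Among nonincreasing dual dampings, exactly the nonsummable ones restore this property. These results concern the setting of Section 6.2 of [16], where the only penalty is the simplex constraint. They do not contradict the Bregman estimates proved there.

The operator in the counterexample is built for the purpose. Its kernel is not smooth, and the constants are very large. We do not know whether the same transfer of energy occurs for convolution operators or for the Radon transform. We also do not know whether, for a noninjective operator, the undamped averages can converge weakly to a solution other than the one of maximum entropy.

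## A Appendix: Proof of Lemma 2.2

In both cases, $|U'|\le3$ and $0\le U''\le1$. Taylor's formula gives

$$H_{k+1}-H_k=\tfrac12(c_{k+1}+c_k)e_k-\tfrac\kappa2U'(s_k)(c_{k+1}-c_k)+O(\kappa^2)=O(\kappa^2+|e_k|).$$

This proves part 1.

For part 2, choose $\mathcal E_0\le1$ so small that $H_k\in[\frac14,2]$. Then $|c_k|\le2$, and $s_k\le3$ because $U(s)\ge s-\ln2$. Hence $1\le4-s_k\le5+\Lambda$ for all $k\le n$.

Let $k<n$. If $|c_k|\le\frac12$, then $U(s_k)\ge\frac18$, and this implies $U'(s_k)\ge\frac1{10}$. Indeed, for the first potential $s_k\ge\frac12$. For the second, $U'=\alpha(1-e^{-U/\alpha})\ge2(1-e^{-1/16})$. If $|c_k|>\frac12$, we use instead that $(4-s_{k+1})U'(s_k)\ge-0.06$ for both potentials.

In either case, $M_k=(4-s_k)c_k$ satisfies

$$M_{k+1}-M_k=-\kappa c_k^2+(4-s_{k+1})\big(e_k-\kappa U'(s_k)\big)\le-\frac\kappa{10}+(5+\Lambda)|e_k|.$$

Since $|M_k|\le2(5+\Lambda)$, summation gives $n\kappa/10\le5(5+\Lambda)$. ∎
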